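# Optimal Complexity of Discrete Diffusion Models on $\mathbb N^d$: Biased Random Walk dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for count data can be built on the biased random walk on $\mathbb N^d$. Conforti, Durmus, Pham and Raoul bounded the cost of sampling from this model by $\tilde O(dM^2/\varepsilon^2)$ score evaluations, where $M\ge1$ bounds the root-mean-square count and $\varepsilon$ is the total variation error. We determine the optimal cost when the score estimate is polynomially accurate.

Every distribution with a finite second moment can be sampled with $d\,\mathrm{polylog}(dM/\varepsilon)$ evaluations. Once the counts reach $d$, every algorithm needs $\tilde\Omega(d)$ evaluations at any polynomial score accuracy, because the walk then contains a copy of the masking process. This obstruction disappears for noisy counts. If the data are subject to any fixed amount of thinning and Poisson background, then $d^{1/2+o(1)}$ evaluations suffice, and the exponent $1/2$ is optimal.

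## 1 Introduction

A discrete diffusion model (DDM) corrupts the data with a continuous-time Markov chain and generates samples from an estimate of the backward jump rates. Each evaluation of this estimate is a pass through a neural network, so the number of evaluations is the usual measure of cost.

Conforti et al. (2025) analysed a DDM on $\mathbb N^d$ driven by a biased random walk. Their bound for an Euler scheme is linear in the dimension and quadratic in both the counts and the inverse accuracy. Their analysis does not show which of these factors belong to the model and which come from the discretization. This paper answers that question for polynomially accurate scores.

| Data distribution | Upper bound | Lower bound for all samplers |
|---|---|---|
| Finite second moment | $d\,\mathrm{polylog}(dM/\varepsilon)$ | $\tilde\Omega(\min\{d,\sqrt{dM}\})$ |
| Also thinned, with Poisson background | $d^{1/2+\kappa}\,\mathrm{polylog}(dM/\varepsilon)$ for every $\kappa>0$ | $\tilde\Omega(\sqrt d)$ |

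Thus the polynomial factors in $M$ and $1/\varepsilon$ can be removed, while the factor $d$ is necessary in general. That factor is caused entirely by the last, nearly noiseless part of the backward dynamic. The second line assumes nothing about the dependence between coordinates.

Our sampler reproduces the marginals of the backward process without following its paths. It splits the probability flux into pieces along which a particle can make many jumps without evaluating the score. Evaluations are needed only to pass between pieces, and the martingale property of the score bounds how often this happens.

**Notation.** We write $e_i$ for the basis vectors and $x_\pm$ for positive and negative parts. The letters $c,C$ denote absolute constants that may change between lines, and $x\lesssim y$ means $x\le Cy$. Throughout, $d\ge2$, $M\ge1$ and $\varepsilon\in(0,1/2]$.

## 2 Discrete diffusion models

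### 2.1 Biased random walk on $\mathbb N^d$ and its time-reversal

The coordinates of the forward process $(X_t)$ move independently. They jump $k\to k+1$ at rate $1$ and $k\to k-1$ at rate $k$. We write $p_t$ for the transition kernel and $\mu_t$ for the law of $X_t$. The invariant law is $\gamma=\mathrm{Poisson}(1)^{\otimes d}$.

Set $\alpha=e^{-t}$ and $\tau=1-e^{-t}$. A coordinate started at $\xi$ is distributed at time $t$ as
$$S+A,\qquad S\sim\mathrm{Bin}(\xi,\alpha),\quad A\sim\mathrm{Poisson}(\tau)\quad\text{independent}.$$
Here $S$ counts survivors, $A$ counts arrivals, and $D=\xi-S$ counts deaths.

We index the backward process by the forward time $t$. It jumps from $z$ to $z+e_i$ and to $z-e_i$ at the respective rates
$$\lambda^i_t(z)=(z^i+1)\frac{\mu_t(z+e_i)}{\mu_t(z)},\qquad \varrho^i_t(z)=\frac{\mu_t(z-e_i)}{\mu_t(z)}.$$
These are the discrete scores of Conforti et al. (2025) multiplied by the known forward rates.

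### 2.2 Approximation of the time-reversal process

A *score estimate* on $(0,T]$ is a fixed measurable family of nonnegative approximations $\hat r$ of these $2d$ rates $r$. Its error is the entropic loss
$$\mathfrak L=\int_0^T\mathbb E\sum_r\Big(r\log\frac r{\hat r}-r+\hat r\Big)(t,X_t)\,dt.$$
One *evaluation* returns all $2d$ estimated rates at a chosen point $(t,z)$. A *sampler* is any randomized algorithm that accesses the data distribution $\mu^\star$ only through evaluations. Other computation is not counted.

## 3 Main results

We use the following assumptions, whose parameters are known to the sampler.

**N1.** The score estimate satisfies $\mathfrak L\le\varepsilon_{\rm sc}^2$.

**N2.** The data satisfy $\sum_x\|x\|_2^2\,\mu^\star(x)\le dM^2$.

In the upper bounds we take $T_f=\log(20dM/\varepsilon)$ and $T=T_f+1$.

### 3.1 General count data

**Theorem 3.1.1.** *Assume N2 and N1 with $\varepsilon_{\rm sc}\le(\varepsilon/dM)^{C}$. There is a sampler whose output law is within $\varepsilon$ of $\mu^\star$ in total variation and whose expected number of evaluations is at most*
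$$C\,d\,\log^{C}(dM/\varepsilon).$$

**Theorem 3.1.2.** *Let $d\ge d_0$, let $M\ge1$ be an integer, and let $T\ge1$ and $\varepsilon_{\rm sc}\in(0,1/2]$. Suppose that, for every $\mu^\star$ on $\{0,\dots,M\}^d$ and every estimate satisfying N1, a sampler has total variation error at most $1/2$ and uses at most $Q$ evaluations in expectation. Then*
$$Q\ge c\,\frac{\min\{d,\sqrt{dM}\}}{\log^2(dMT/\varepsilon_{\rm sc})}.$$

*Proofs.* They are given in Sections 5.4 and 5.5. ∎

For $M\ge d$ the two theorems match up to logarithmic factors. With $M=d$ and polynomial $T$, the lower bound is still $d^{1-o(1)}$ when $\varepsilon_{\rm sc}=\exp(-d^{o(1)})$.

### 3.2 Noisy count data

**N3.** For some $\eta\in(0,1]$ we have $\mu^\star=\nu p_\eta$, where $\nu$ satisfies N2.

This form covers any count vector in which each unit is recorded with probability at most $e^{-\eta}$, and each coordinate receives independent Poisson background of mean at least $1-e^{-\eta}$. It also covers early stopping at time $\eta$ for arbitrary data.

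**Theorem 3.2.1.** *Assume N3 and N1 with $\varepsilon_{\rm sc}\le(\varepsilon\eta/dM)^{C}$. Put $\Lambda=C\eta^{-1}\log(dM/\varepsilon)$. There is a sampler with total variation error at most $\varepsilon$ whose expected number of evaluations is at most*
$$\sqrt d\;\Lambda^{C}\exp\big(C\sqrt{\log d\,\log\Lambda}\big).$$
*For every $\kappa\in(0,1]$ this is at most $d^{1/2+\kappa}\Lambda^{C/\kappa}$.*

**Theorem 3.2.2.** *Fix $\eta\in(0,1]$ and $d\ge d_0(\eta)$. In the setting of Theorem 3.1.2, replace the data class by the laws $\nu p_\eta$ with $\nu$ supported on $\{0,1\}^d$. Then $Q\ge c_\eta\sqrt d/\log^2(dT/\varepsilon_{\rm sc})$.*

The linear lower bound also requires large counts.

**Corollary 3.2.3.** *There is $c>0$ such that the following holds. If $\mu^\star$ is any distribution on $\{0,\dots,M\}^d$ with $M\le d^c$, then the bound in Theorem 3.1.1 improves to $Cd^{1-c}\log^C(d/\varepsilon)$.*

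*Proofs.* They are given in Sections 5.4 and 5.5. ∎

**Remark 3.2.1.** Our upper bounds require a polynomially small score error. This is stronger than the error of order $\varepsilon$ assumed by Conforti et al. (2025). The lower bounds hold under the same stronger assumption. For general data with $M\ll d$, the optimal exponent is left open.

## 4 Related works

**Diffusion models for counts.** Pure-death, birth–death and mixed Poisson models were studied by Soatto et al. (2026), Qiu et al. (2026) and Pellerin et al. (2026). For the biased random walk, we know of no earlier lower bound, and of no general upper bound that is polylogarithmic in the counts or sublinear in $d$.

**Convergence results.** Chen and Ying (2024) simulate the backward process on the hypercube with $\tilde O(d)$ evaluations. On $\mathbb N^d$ this method pays for every jump, and there can be of order $dM$ jumps. Dmitriev et al. (2026a) prove linear bounds for $\tau$-leaping under uniform noise. Bounds adapted to the dual total correlation appear in Dmitriev et al. (2026b), Wainwright (2026) and Chen and Wang (2026); these remain linear in the worst case. For Gaussian noise, Chen et al. (2026) obtain $d\,\mathrm{polylog}(1/\varepsilon)$ evaluations with a milder accuracy requirement than ours.

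**Lower bounds.** Xun and Price (2026) proved an $\tilde\Omega(\sqrt d)$ bound for Gaussian noise by hiding a random code of unknown size. Two later preprints (arXiv:2612.27482 and arXiv:2612.31494) study how the Gaussian complexity depends on the score accuracy. Nearly linear bounds for masking are due to Chen, Cong and Li (2025) and Chen and Wang (2026). The latter also treat uniform noise, with an $\tilde O(\sqrt d)$ sampler specific to random codes. We follow the random-code method of Xun and Price and of Chen and Wang. The new ingredient is a two-coordinate construction that turns the biased walk into an erasure channel.

**Tools.** The score martingale comes from Conforti et al. (2025). Splitting a flux among modes is inspired by event-chain Monte Carlo (Michel et al., 2014). Bounding a recursion by the square root of a martingale budget is reminiscent of Anari et al. (2025), who count parallel rounds. We also use Poisson thinning (Lewis and Shedler, 1979) and coalescing random maps (Murdoch and Green, 1998).

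## 5 Proofs

The upper bounds are obtained in three steps.

- We estimate the score conditionally on $X_0$ and control its increments by a martingale argument.
- We decompose the backward flux into modes whose rates remain known while the particle moves.
- We route a particle between the modes, at a cost governed by the divergences of their fluxes.

**Conventions for Sections 5.1–5.4.** Let $\mu_t=\nu p_t$, where $\nu$ satisfies N2. Fix
$$\Lambda\ge C_0\log(dM/\varepsilon),\qquad \frac{\varepsilon}{20dM\Lambda}\le t_-\le t_+\le\Lambda.$$
Assume that the loss on $[t_-,t_++1]$ is at most $\varepsilon_{\rm sc}^2$, with $\varepsilon_{\rm sc}\le(dM\Lambda/\varepsilon)^{-C_0}$. The constant $C_0$ is chosen last.

A quantity is *polynomial* if it is at most $(dM\Lambda/\varepsilon)^C$. It is *negligible* if it is at most a polynomial times $(e^{-\Lambda}+\varepsilon_{\rm sc})^{c}$. For large $C_0$, the negligible terms below sum to less than $\varepsilon/100$.

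Since $r\log(r/\hat r)-r+\hat r\ge(\sqrt r-\sqrt{\hat r})^2$, the Cauchy–Schwarz inequality shows that
$$\int_{t_-}^{t_++1}\mathbb E\sum_r|r-\hat r|(t,X_t)\,dt\quad\text{is negligible.}\tag{1}$$

For the edge from $z$ to $z+e_i$ we abbreviate $k=z^i$, $w=k+1$, $\mu=\mu_t(z)$ and $\mu^+=\mu_t(z+e_i)$.

### 5.1 Characterization of the score

For one coordinate started at $\xi$, put
$$p(k)=p_t(\xi,k),\quad \lambda^\xi(k)=w\frac{p(k+1)}{p(k)},\quad a(k)=\mathbb E[A\mid S+A=k],\quad b(k)=\lambda^\xi(k)-w.$$

**Lemma 5.1.1.** *We have*
$$\lambda^\xi(k)=\tau+\frac\alpha\tau\,\mathbb E[D\mid S+A=k],\qquad \frac{p(k-1)}{p(k)}=\frac{a(k)}\tau.\tag{2}$$
*The rates $\lambda^i_t(z)$ and $\varrho^i_t(z)$ are the conditional expectations of these quantities given $X_t=z$, with $\xi=X_0^i$.*

*Proof.* Let $g(s)=(\tau+\alpha s)^\xi e^{\tau(s-1)}$ be the generating function of $p$. Then $g'=\tau g+(\alpha/\tau)\mathbb E[Ds^{S+A}]$ and $\mathbb E[As^{S+A}]=\tau sg$. Comparing coefficients gives (2), and Bayes' formula gives the last claim. ∎

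In particular, all these ratios have polynomial second moments. Since $D=\xi-k+A$, we also obtain
$$b(k)=-\alpha+\frac{\alpha\xi-k+\alpha a(k)}{\tau}.\tag{3}$$

Call $(\xi,k)$ *typical* if $|k-\alpha\xi|\le C\Lambda\sqrt{1+w\tau}$ and $a(k)\le\Lambda$. For each $\xi$ this fails with probability $O(e^{-\Lambda})$, by Bernstein's inequality and the bound $\mathbb Ee^{a(S+A)}\le\mathbb Ee^A\le e^2$. Call $(\xi,k)$ *central* if it satisfies the weaker condition $|k-\alpha\xi|\le\Lambda^2\sqrt{1+w\tau}$.

**Lemma 5.1.2.** *Let $(\xi,k)$ be central.*

*(i) If $w\tau\ge\Lambda^9$, then*
$$|b(k)|+|b(k-1)|\lesssim\Lambda^2\sqrt{w/\tau},\qquad \Big|\frac{p(k\pm1)}{p(k)}-1\Big|\lesssim\frac{\Lambda^2}{\sqrt{w\tau}},$$
$$\Big|b(k)-b(k-1)\frac{p(k-1)}{p(k)}\Big|\lesssim\frac{\Lambda^4}\tau.$$

*(ii) If $\tau\ge1/\Lambda$, then $\Lambda^{-11}\le\lambda^\xi(k)/w\le\Lambda^{11}$.*

*Proof.* (i) Formula (3) and $a\ge0$ give $\lambda^\xi\ge w/2$ at $k-2$, $k-1$ and $k$. Hence $a(k')=\tau k'/\lambda^\xi(k'-1)\le2$ for $k'\in\{k-1,k\}$. The first two bounds follow from (3), as does $|b(k)-b(k-1)|\le3/\tau$. The last expression equals $b(k)-b(k-1)+b(k-1)^2/\lambda^\xi(k-1)$.

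(ii) By (i) we may assume $w\le\Lambda^{10}$. The lower bound follows from $\lambda^\xi\ge\tau$. The upper bound follows from (3) and $a(k)\le k$. ∎

Call $z$ *good* if, for every $i$,
$$\mathbb E\big[(1+\lambda^{X_0^i}(z^i))\,\mathbf 1\{(X_0^i,z^i)\text{ is not typical}\}\mid X_t=z\big]\le1/2.$$
By the Cauchy–Schwarz and Markov inequalities, $X_t$ is good except with negligible probability. At a good state, the two lemmas give
$$|\lambda^i_t(z)-w|\lesssim\Lambda^2\sqrt{w/\tau}\ \text{ if }w\tau\ge\Lambda^9,\qquad \Lambda^{-12}\le\frac{\lambda^i_t(z)}w\le\Lambda^{12}\ \text{ if }\tau\ge\frac1\Lambda.\tag{4}$$

### 5.2 Evolution of the score along the backward dynamic

A *window* is an interval $[t_0,t_0+\tau_0]$, where $\tau_0=1-e^{-t_0}$. On it, $\tau_0\le\tau\le2\tau_0$. We cover $[t_-,t_+]$ by $O(\Lambda)$ windows, truncating the last one. Define
$$\tilde\lambda^i_{t,\delta}=1+e^\delta(\lambda^i_{t+\delta}-1).$$

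**Lemma 5.2.1.** *Let $\delta\le1$, $W\ge1$ and $W\tau_0\ge1/(2\Lambda)$, and let $P$ be polynomial. Up to a negligible term,*
$$\int_{t_0}^{t_0+\tau_0}\mathbb E\Big[\big(\lambda^i_t(X_t)-\tilde\lambda^i_{t,\delta}(X_{t+\delta})\big)^2\wedge P\,;\ X^i_t\le W\Big]dt\lesssim\frac{\delta\Lambda W}{\tau_0}.$$

*Proof.* Let $D_t$ be the number of initial units of coordinate $i$ that have died by time $t$. By (2),
$$e^t(\lambda^i_t(X_t)-1)=\mathbb E[D_t/\tau\mid X_t]-1.$$
Given the units that are dead at a later time, their death times are independent truncated exponentials. Hence $Z_t=e^{t-t_0}(\lambda^i_t(X_t)-1)$ is a martingale as $t$ decreases. This is Lemma 5.2.5 of Conforti et al. (2025).

Put $t_1=t_0+2$ and $E=\{X^i_{t_1}\le W+\Lambda\}$. The event $\{X^i_t\le W\}\setminus E$ requires more than $\Lambda$ arrivals, so it has negligible probability.

Let $q(t)=\mathbb E[(Z_t-Z_{t_1})^2;E]$. By orthogonality of martingale increments,
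$$\mathbb E[(Z_t-Z_{t+\delta})^2;E]=q(t)-q(t+\delta).$$
The integral in the statement is therefore at most $\delta q(t_0)$, up to a negligible term.

Write $y=e^{-t_0}X_0^i$. Since $Z_{t_1}$ is the best predictor of $Z_{t_0}$ from $X_{t_1}$, Jensen's inequality gives
$$q(t_0)\le\mathbb E\Big[\big(e^{-t_0}(D_{t_0}/\tau_0-1)-e^2X^i_{t_1}\big)^2;E\Big].$$
Given $X_0$, the two terms inside the square have means $y+O(1)$. Their difference has squared $L^4$ norm $O(y/\tau_0+\tau_0^{-2})$. Also $\mathbb P(E\mid X_0)\le\min\{1,e^{W+\Lambda-cy}\}$. By Cauchy–Schwarz,
$$q(t_0)\lesssim(W+\Lambda)/\tau_0+\tau_0^{-2}\lesssim\Lambda W/\tau_0.\qquad∎$$

### 5.3 Decomposition of the backward flux

Fix $t$. A *flux* $F$ assigns a signed number $F^i(z)$ to each edge from $z$ to $z+e_i$. Its divergence is
$$\operatorname{div}F(z)=\sum_i\big[F^i(z)-F^i(z-e_i)\big],$$
where nonexistent edges contribute zero. The forward Kolmogorov equation reads
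$$\partial_t\mu_t=\operatorname{div}J,\qquad J=w\mu^+-\mu=k\mu+w(\mu^+-\mu).$$

A *mode* consists of a partition of $\mathbb N^d$ into *boxes* and a flux $c_+\mu-c_-\mu^+$ with $c_\pm\ge0$. The partition is a product of partitions of $\mathbb N$ into intervals. The rates vanish on edges between boxes. Within a box, the rates in direction $i$ depend only on the $i$-th coordinate. In our modes they are determined, for the whole box, by a few evaluations.

#### Classes

Let $j_*=\lceil\log_2(\Lambda^2dM^2/\varepsilon)\rceil$, so that $j_*\le\Lambda$. For $0\le j\le j_*$ set
$$\psi_j(k)=(1-|\log_2w-j|)_+,\qquad \psi_\infty=1-\sum_j\psi_j.$$
Class $j$ is *dense* at time $t$ if $2^j\tau\ge\Lambda^{10}$. Let $\chi$ be the sum of the $\psi_j$ over dense classes. The flux $\chi k\mu$ has known rates. It remains to realize
$$J'=J-\chi k\mu=\sum_{j\text{ dense}}\psi_jw(\mu^+-\mu)+\sum_{j\text{ not dense}}\psi_jJ+\psi_\infty J.\tag{5}$$

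#### Anchors and forecasts

Suppose we are given a lag $\delta\le1$, a number $\rho\le1/2$, and disjoint intervals $I\subset\mathbb N$, called *cells*. Suppose each cell has a probability measure $\pi_I$ such that
$$p_\delta(k,\cdot)\ge\rho\,\pi_I\qquad\text{for all }k\in I.$$
Let $\Gamma$ contain each coordinate independently with probability $\rho$. Define a random *anchor map* $\Theta(z)=(\Theta^i(z^i))_i$, independently across coordinates, as follows.

- If $i\in\Gamma$, all points of a cell $I$ are sent to one common sample from $\pi_I$.
- If $i\notin\Gamma$, a point $k\in I$ is sent to a sample from $(p_\delta(k,\cdot)-\rho\pi_I)/(1-\rho)$.
- A point $k$ in no cell is sent to a sample from $p_\delta(k,\cdot)$.

For each fixed $z$, the anchor $\Theta(z)$ has law $p_\delta(z,\cdot)$. Yet it does not change when coordinates in $\Gamma$ move within their cells.

The associated *forecast* $\ell^i(z)$ is $1+e^\delta(\hat\lambda^i_{t+\delta}(\Theta(z))-1)$, projected onto an interval specified below. One evaluation gives the forecasts for all $i$.

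#### Dense modes

Fix a dense class $j$. Its *scales* are the numbers $\Delta=1,2,4,\dots$ for which $\delta_\Delta=C_1\Delta^22^{-j}\le\tau$. There are $n_j\le\Lambda$ of them.

At scale $\Delta$, the hat function $(1-|k/\Delta-n|)_+$ is nonzero only on edges with both endpoints in the cell $((n-1)\Delta,(n+1)\Delta]$. We keep the cells whose hat functions meet the support of $\psi_j$. Cells whose indices $n$ have the same parity are disjoint.

The total variation distance between $p_\delta(k,\cdot)$ and $p_\delta(k+1,\cdot)$ is at most the largest atom of $\mathrm{Bin}(k,e^{-\delta})$, which is $O((k\delta)^{-1/2})$. Summing along a cell shows that, for large $C_1$, the pointwise minimum of the kernels $p_{\delta_\Delta}(k,\cdot)$ over the cell has mass at least $1/2$. We may thus take $\rho=1/2$.

At each scale, assign the coordinates to two groups by fair coins. A *label* $\sigma$ is a choice of group and parity. It carries three objects:

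- an anchor map, with $\Gamma$ equal to that group;
- a forecast $\ell_\sigma$, projected on the cell of index $n$ onto $[n\Delta-G,n\Delta+G]$, where $G=\Lambda^3\sqrt{2^j/\tau}$;
- a weight $\varphi^i_\sigma(k)$, equal to the sum of the hat functions of that parity if $i\in\Gamma$, and zero otherwise.

The four weights at each scale sum to one. Above the largest scale, add one formal label with weight $1$ and forecast $w$.

Put $\theta=16G2^{-j}\le16\Lambda^{-2}$ and $K=1+n_j\theta\le2$. For labels $\sigma$ at scale $\Delta$ and $\sigma'$ at scale $2\Delta$, define the flux
$$\psi_j\varphi_\sigma\varphi_{\sigma'}\big[K(\ell_\sigma-\ell_{\sigma'})\mu+\theta w(\mu-\mu^+)\big].\tag{6}$$
Its rates are nonnegative because $K|\ell_\sigma-\ell_{\sigma'}|\le8G\le\theta w$. For coordinates in both groups, the sides of its boxes are intersections of cells. All other sides are singletons. Both anchors are constant on a box, so (6) is a mode.

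The forecasts telescope when (6) is summed over labels and scales. Subtracting this sum from $\psi_jw(\mu^+-\mu)$ leaves exactly
$$\sum_{\sigma\text{ at scale }1}\psi_j\varphi_\sigma K\,(w\mu^+-\ell_\sigma\mu).\tag{7}$$

#### Tree modes

At scale $1$, the weight $\varphi_\sigma$ is the indicator of a set of edges with $k$ of one parity. Each term of (7) therefore has the form
$$H_0(w\mu^+-\ell_0\mu),\qquad 0\le H_0\le2,$$
on such a set. For a class that is not dense, split $\psi_jJ$ by the parity of $k$. This gives two terms of the same form, with $H_0=\psi_j$ and $\ell_0=1$.

Each of these terms is the root of a tree of depth $L$. We use either $L=0$ or, when $\tau\ge1/\Lambda$ throughout $[t_-,t_+]$,
$$L=\big\lceil\sqrt{\log d/\log\Lambda}\,\big\rceil,\qquad B=\max\{20,\lceil d^{1/L}\rceil\}.\tag{8}$$
Both $\Lambda^{CL}$ and $B^L$ are polynomial.

Give each coordinate an independent uniform word in $\{1,\dots,B\}^L$. A node at depth $l\ge1$ is a prefix of length $l$. It owns the edges of the root whose coordinate has that prefix.

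Its anchor map takes $\Gamma$ to be the set of coordinates with that prefix. The cells are the pairs $\{k,k+1\}$ with $k$ of the root's parity and $\psi_j(k)>0$. The remaining parameters are
$$\rho=B^{-l},\qquad \delta=4B^{-l}2^{-j},\qquad \pi_{\{k,k+1\}}=\text{the point mass at }k.$$
These choices are admissible, because
$$p_\delta(k,k)\ge e^{-\delta w}\ge1/2,\qquad p_\delta(k+1,k)\ge w\delta e^{-\delta(w+1)}\ge B^{-l}.$$

Let $\ell_l$ be the node's forecast, projected onto $[w\Lambda^{-12},w\Lambda^{12}]$. This interval also contains $\ell_0$. Set $H_l=H_{l-1}\max\{1,\ell_{l-1}/\ell_l\}$. On the node's edges,
$$H_{l-1}(w\mu^+-\ell_{l-1}\mu)=(c_+\mu-c_-\mu^+)+H_l(w\mu^+-\ell_l\mu),\tag{9}$$
where
$$c_+=H_{l-1}(\ell_l-\ell_{l-1})_+,\qquad c_-=H_{l-1}\frac w{\ell_l}(\ell_l-\ell_{l-1})_-.$$
Moving along these edges changes neither the node's anchor nor those of its ancestors. Hence the first term on the right of (9) is a mode, whose boxes have pairs and singletons as sides. Since $H_l\le2\Lambda^{24l}$, its rates are at most $\Lambda^{CL}|\ell_l-\ell_{l-1}|$. The second term is divided among the node's children.

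The remainders at depth $L$, together with $\psi_\infty J$, are called *direct fluxes*. For every realization of the anchors and every score estimate, we have the exact identity
$$J'=\sum\text{dense modes}+\sum\text{tree modes}+\sum\text{direct fluxes}.\tag{10}$$

#### Estimates

Assign to each mode a rate $R=\Lambda\|g\|_2$, constant on each box. Here $g_i=0$ if side $i$ of the box is a singleton. Otherwise,
$$g_i=\Lambda^6\Big(\frac{|\ell^i_\sigma-\ell^i_{\sigma'}|}{\Delta}+\frac1\tau\Big)\ \text{ for (6)},\qquad g_i=\Lambda^{CL}|\ell^i_l-\ell^i_{l-1}|\ \text{ for (9)}.$$
At the largest dense scale we omit the forecast difference. Also put $R_0=\Lambda^{12}\sqrt d/\tau$.

**Lemma 5.3.1.** *For every mode $F$, the quantity $\sum_z(|\operatorname{div}F|-R\mu_t)_+(z)$ is negligible. Up to a negligible term,*
$$\sum_z(|\operatorname{div}J'|-R_0\mu_t)_+(z)\lesssim\varepsilon/\Lambda^2.$$

*Proof.* Fix the anchors. Every flux above is linear in $\mu_t$. Therefore $\operatorname{div}F(z)/\mu_t(z)$ is the conditional expectation, given $X_t=z$, of $\sum_iY_i$, where
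$$Y_i=\frac{F_\xi(k)-F_\xi(k-1)}{p(k)},\qquad \xi=X_0^i.$$
Here $F_\xi$ is obtained by replacing $(\mu,\mu^+)$ with $(p(k),p(k+1))$.

Given $X_0$ and the box containing $X_t$, the $Y_i$ are independent. They are centered because their expectations telescope. Except with negligible probability, all coordinates are typical. Every point on each side of the box is then central. We claim that centrality of the sides implies $|Y_i|\le g_i$.

For a tree mode, this follows from Lemma 5.1.2(ii).

For a dense mode, $F_\xi=p\,\Phi\,(v-\theta b)$, where $v=K(\ell_\sigma-\ell_{\sigma'})$. The function $\Phi=\psi_j\varphi_\sigma\varphi_{\sigma'}$ is $O(1/\Delta)$-Lipschitz. Since $\Delta\lesssim\sqrt{w\tau}$, Lemma 5.1.2(i) gives
$$|Y_i|\lesssim\frac{\Lambda^2|v|}\Delta+\frac{\Lambda^4}\tau+\theta\Lambda^2\sqrt{w/\tau}\lesssim\frac{\Lambda^2|v|}\Delta+\frac{\Lambda^5}\tau.$$
At the largest scale, $v$ is $2$-Lipschitz and $|v|/\Delta\lesssim\Lambda^3/\tau$, so the claim holds there too.

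Hoeffding's inequality now gives $|\sum_iY_i|\le R$ outside a negligible event. The $Y_i$ have polynomial second moments, so the Cauchy–Schwarz and Jensen inequalities prove the first assertion.

For $J'$, condition on $X_0$ only. The independent centered terms are
$$Y_i=\lambda^\xi(k)-1-\chi(k)k-k+\big(1+\chi(k-1)(k-1)\big)\frac{p(k-1)}{p(k)}.$$
Suppose $(\xi,k)$ is typical and $w\le2^{j_*}$. If $\chi(k)=\chi(k-1)=1$, then $Y_i$ is the last expression in Lemma 5.1.2(i).

Otherwise $k\tau\le2\Lambda^{10}$. The ratio $p(k-1)/p(k)$ is at most $\Lambda/\tau$, and it is at most $2$ when $\chi(k-1)>0$. Together with (3), this gives $|Y_i|\lesssim\Lambda^{10}/\tau$ in both cases.

Atypical pairs contribute negligibly to $\mathbb E|Y_i|$. The displayed formula for $Y_i$ also gives
$$\sum_i\mathbb E\big[|Y_i|;X_t^i\ge2^{j_*}\big]\lesssim2^{-j_*}\mathbb E\|X_t\|_2^2\lesssim\varepsilon/\Lambda^2.$$
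Set $Y_i$ to zero on these two events, recenter, and apply Hoeffding's inequality. This proves the second assertion. ∎

Define $\bar N=\Lambda^Cd$ if $L=0$, and $\bar N=\Lambda^{CL}\sqrt{Bd}$ under (8).

**Lemma 5.3.2.** *With the expectation also taken over the anchors,*
$$\int_{t_-}^{t_+}\mathbb E\Big[R_0+\sum_{\rm modes}R(X_t)+\sum_{F\ \rm direct}\ \sum_{z,i}|F^i(z)|\Big]dt\le\bar N.$$

*Proof.* It suffices to consider one window, one class, and one dense mode or tree. We omit negligible terms. In particular, we may restrict to good states.

Consider a forecast with lag $\delta$ for an active coordinate $i$. For a tree forecast, suppose first that $z^i$ is the lower endpoint of its cell. In both constructions, $\pi_I\le2p_\delta(z^i,\cdot)$. Conditionally on $i\in\Gamma$, the anchor's law is therefore at most $2p_\delta(z,\cdot)$.

By (4), the projection interval contains $\lambda^i_t(z)$, so projecting can only reduce the error. Lemma 5.2.1 and (1) give
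$$\int_{\rm window}\mathbb E\big[(\ell^i-\lambda^i_t)^2;\ i\text{ active},\ X_t\text{ good}\big]dt\lesssim\frac{\Lambda\,\delta\,2^j}{\tau_0}.\tag{11}$$
In the trees, forecasts at an upper endpoint equal those at the lower endpoint, and $\mu^+\le\Lambda^{12}\mu$ by (4). Upper endpoints therefore cost only a further factor $\Lambda^{12}$. Under (8), a root forecast $\ell_0=1$ has error at most $\Lambda^C$, again by (4).

*Dense modes.* We have $\delta_\Delta2^j=C_1\Delta^2$. By (11) and Cauchy–Schwarz, the integral of $\mathbb ER$ over the window is at most $\Lambda^C\sqrt d$. The same bound holds for $R_0$.

*Tree modes.* The $B^l$ nodes at depth $l$ use disjoint coordinates. Hence
$$\sum_{\text{depth }l}R\le\Lambda^{CL}\Big(B^l\sum_i|\ell^i_l-\ell^i_{l-1}|^2\Big)^{1/2}.$$
By (11), the integrated expectation of this sum is at most $\Lambda^{CL}(B^l\,d\,B^{1-l})^{1/2}=\Lambda^{CL}\sqrt{Bd}$.

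*Direct fluxes.* The remainders of a tree have total mass $\mathbb E\sum_iH_L|\lambda_t^i-\ell_L^i|$. Under (8), its integral is at most $\Lambda^{CL}dB^{-L/2}\le\Lambda^{CL}\sqrt d$.

For $L=0$ and a dense class, (11) bounds the integral by $\Lambda^Cd$. The same bound holds for the other classes, because $w\le2\Lambda^{10}/\tau$ there and
$$\mathbb E[\lambda^i_t(X_t);X^i_t+1\le W]=\mathbb E[X^i_t;X^i_t\le W]\le W.$$
Finally, $\psi_\infty J$ has total mass $O(2^{-j_*}dM^2)$. ∎

### 5.4 Convergence proofs

We use the following elementary property of flows.

**Lemma 5.4.1.** *Let a countable directed graph have nonnegative edge weights of finite total mass. Let $s_{\rm in}$ and $s_{\rm out}$ be finite measures on its vertices such that*
$$m(v):=s_{\rm in}(v)+\mathrm{inflow}(v)=s_{\rm out}(v)+\mathrm{outflow}(v).$$
*A walker at $v$ follows an outgoing edge or stops, with probabilities proportional to the edge weights and to $s_{\rm out}(v)$. If its initial measure is $s_{\rm in}$, then its expected number of visits to $v$ is at most $m(v)$, and its stopping measure is $s_{\rm out}$.*

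*Proof.* By induction on $n$, the expected number of visits during the first $n$ steps is at most $m(v)$. Since $\sum_vm(v)<\infty$, the walker stops almost surely. Its stopping measure is at most $s_{\rm out}$, and the two have the same total mass. ∎

**The network at time $t$.** Arrange (10) as a single decomposition tree.

- Its top vertex carries $J'$. The children are the dense modes, the tree roots and $\psi_\infty J$.
- A tree node splits according to (9).
- A direct flux splits into its individual edges.

Place one copy of this tree above each state $z$. From a parent to a child with flux $F$, put the flow $\operatorname{div}F(z)$, reversing the direction if it is negative. Join the copies of a mode at neighbouring states by the flows $c_+\mu$ and $c_-\mu^+$. Join the two copies of a direct edge by its flux, oriented by its sign.

Mass is conserved at every vertex once the top vertices are given
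$$s_{\rm in}=(\operatorname{div}J')_+,\qquad s_{\rm out}=(\operatorname{div}J')_-.$$

**The ideal sampler.** Start from $\mu_{t_+}$ and let $t$ decrease. Each coordinate jumps upward at rate $\chi(k)k$. At rate $s_{\rm in}(z)/\mu_t(z)$, freeze $t$, draw fresh anchor maps, and run the walker from the top vertex at $z$. When it stops, resume from its final state. The forecasts use the estimated score, while the divergences use the exact score at the current state.

**Proposition 5.4.2.** *The ideal sampler has law $\mu_t$ at each $t\in[t_-,t_+]$. There is an implementation that uses only the estimated score and can be coupled to agree with the ideal sampler with probability at least $1-\varepsilon/10$. Its expected number of evaluations before any disagreement is at most $\Lambda^C\bar N$.*

*Proof. Exactness.* By Lemma 5.4.1, the excursions transport $s_{\rm in}$ to $s_{\rm out}$. Since
$$-\partial_t\mu_t=-\operatorname{div}(\chi k\mu)-s_{\rm in}+s_{\rm out},$$
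the family $(\mu_t)$ solves the Kolmogorov equation of the ideal sampler.

The rates of this sampler are bounded in time at each state. The law of such a jump process, killed at explosion, is the minimal nonnegative solution of its forward equation (Feinberg et al., 2014). It is therefore at most $\mu_t$. Consequently the expected number of jumps is finite. There is no explosion, and the law equals $\mu_t$.

*Implementation.* Every outgoing flow at $z$, divided by $\mu_t(z)$, is an affine function of the $2d$ backward rates at $z$. Its linear coefficients are polynomial and are determined by the forecasts. The implementation substitutes the estimated rates.

Inside a mode, we run the jumps at rates $c_\pm$ in an auxiliary time. This needs no evaluation. Exits occur at rate $(\operatorname{div}F)_-/\mu_t$. We simulate them by thinning a Poisson clock of rate $R$, with one evaluation per ring and the acceptance probability capped at one. Excursions are started in the same way, using a clock of rate $R_0$.

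*Cost.* By Lemma 5.4.1, the expected auxiliary time spent in a mode at $z$, per unit of $t$, is at most $\mu_t(z)$. Lemma 5.3.2 therefore bounds the expected number of clock rings by $\bar N$. It also bounds the expected number of crossings of direct edges.

Each passage through a decomposition tree begins with one of these events. A passage never retraces an edge, because each tree edge has a single orientation. It needs the score at $z$, the $O(\Lambda^2)$ dense anchors and $O(L)$ tree anchors. This proves the cost bound.

*Coupling.* Two distributions proportional to nonnegative vectors $f$ and $\hat f$ differ in total variation by at most $2\|f-\hat f\|_1/\|f\|_1$. The visit bound of Lemma 5.4.1 cancels the denominator.

The total probability of a different routing decision is therefore at most a polynomial times the integral in (1). The same bound applies to errors in the acceptance probabilities. By Lemma 5.3.1, capping those probabilities contributes $O(\varepsilon/\Lambda)$ and a negligible term. ∎

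*Proof of Theorem 3.1.1.* Take $\nu=\mu^\star$, $\Lambda=C_0\log(dM/\varepsilon)$, $L=0$, $t_+=T_f$ and $t_-=\varepsilon/(20dM)$. Start from $\gamma$. Coupling survivors and arrivals gives
$$\|\mu_{T_f}-\gamma\|_{\rm TV}\le2dMe^{-T_f}=\varepsilon/10,\qquad \|\mu_{t_-}-\mu^\star\|_{\rm TV}\le2dMt_-=\varepsilon/10.$$

Let $Q=\Lambda^C\bar N$, and stop the implementation if it reaches $10Q/\varepsilon$ evaluations. By Markov's inequality, this adds at most $\varepsilon/10$ to the error. It also bounds the expected cost of the runs on which the coupling fails by $O(Q)$. ∎

*Proof of Theorem 3.2.1.* The score of $\mu^\star$ at time $t$ is the score of $\nu$ at time $t+\eta$. Take $t_-=\eta$, $t_+=T_f+\eta$ and $\Lambda=C_0\eta^{-1}\log(dM/\varepsilon)$. Then $\tau\ge\eta/2\ge1/\Lambda$, so (8) applies. Moreover,
$$\Lambda^{CL}\sqrt{B}\le\Lambda^C\exp\big(C\sqrt{\log d\log\Lambda}\big).$$
Initialization and stopping are handled as above. The last assertion follows from the arithmetic–geometric mean inequality. ∎

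*Proof of Corollary 3.2.3.* Use the preceding construction down to time $\eta=d^{-2c}$. With $\kappa=1/8$ and $c$ small, it costs at most $Cd^{3/4}\log^C(d/\varepsilon)$ evaluations.

From $\eta$ down to $\varepsilon/(20dM)$, simulate the backward process itself by thinning. Let $U$ be the sum of $D+A$ over all coordinates. By (2), the total backward rate is at most $d+\mathbb E[U\mid X_t]/\tau$. We also have $\mathbb Ee^U\le e^{4dM\tau}$.

Put $\Lambda'=C_0\log(dM/\varepsilon)$. The expected excess of the total rate over $5dM+\Lambda'/\tau$ is then at most $e^{-\Lambda'}/\tau$. Thinning at this rate, with the estimated score, causes an error below $\varepsilon/10$ by (1). It costs $O(dM\eta+\Lambda'^2)$ evaluations, and $dM\eta\le d^{1-c}$. ∎

### 5.5 Lower bounds

Let $n=\lfloor d/2\rfloor$. Group the coordinates into $n$ pairs, and start any remaining coordinate at zero.

We encode a sign $x\in\{\pm1\}$ in a pair as follows. Place $M$ units independently and uniformly in its two coordinates, and condition the parity of the first count to represent $x$. Write the law of the pair at time $t$ as
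$$P^0_t\,(1+x\vartheta_t),$$
where $P_t^0$ is the average over the two signs and $|\vartheta_t|\le1$. Set $\vartheta_0=0$ outside the support of $P_0^0$.

If even one unit dies, the positions of the survivors are independent and uniform, whatever $x$ is. Hence $\vartheta_t=0$ whenever the total count of the pair is below $M$. A single death masks the sign.

For $x\in\{\pm1\}^n$ and a state $z$ with pairs $z_1,\dots,z_n$, put
$$\iota_t(x,z)=\sum_j\log\big(1+x_j\vartheta_t(z_j)\big).$$
In this section, $\Lambda=C\log(dMT/\varepsilon_{\rm sc})$ and $W=C\Lambda^2(1+\sqrt{n/M})$.

**Lemma 5.5.1.** *There is a function $V_t(z)$, changing by at most $\log2$ across an edge, such that for uniform $x$ and $X_t$ started from its encoding,*
$$\mathbb P\big(|\iota_t(x,X_t)-V_t(X_t)|>W\big)\le3e^{-\Lambda}.$$

*Proof.* Consider one pair. Let $E$ be the event that its total count is at least $M$. On $E$, reading the parity gives the correct sign unless $A\ge\max\{D,1\}$, where now $A\sim\mathrm{Poisson}(2\tau)$ and $D\sim\mathrm{Bin}(M,\tau)$. Uniformly in $t$, this has probability at most
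$$\mathbb E[2^{A-D};A\ge1]\le8\tau e^{-M\tau/2}\le6/M.$$

Let $q=(1+x\vartheta_t)/2$ be the posterior probability of the true sign. A sample from the posterior errs at most twice as often as any decision rule, so $\mathbb E[1-q;E]\le12/M$. Also $\mathbb P(q<e^{-2\Lambda})\le e^{-2\Lambda}$.

The pair's contribution to $\iota_t$ is $\mathbf 1_E\log2-Y$, where $Y=-\mathbf 1_E\log q$. The variable $Y'=Y\wedge2\Lambda$ is at most $4\Lambda(1-q)\mathbf 1_E$. Hence $\mathbb EY'^2\lesssim\Lambda^2/M$. Define
$$V_t(z)=(\log2)\,\#\{\text{pairs with total at least }M\}-n\,\mathbb EY'.$$
Bernstein's inequality and a union bound over the truncations complete the proof. ∎

*Proof of Theorems 3.1.2 and 3.2.2.* For the first theorem take $\eta=0$. For the second take $M=1$. Let $I_\eta>0$ be the mutual information between a uniform sign and its pair at time $\eta$. In particular, $I_0=\log2$.

*The instance.* Choose $\log_2N$ uniformly in $\{1,\dots,\lfloor nI_\eta/2\rfloor\}$. Then choose independent uniform words $x^{(1)},\dots,x^{(N)}$. Let $\nu$ encode a uniformly chosen word from this list, and set $\mu^\star=\nu p_\eta$. We measure time from $\nu$.

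Let $\mu^0_t$ be the law obtained by encoding a uniform element of $\{\pm1\}^n$. Then
$$\mu_t=\mu^0_tf_t,\qquad f_t(z)=\frac1N\sum_{m=1}^Ne^{\iota_t(x^{(m)},z)},\qquad \mathbb E_{\rm code}f_t(z)=1.$$
The estimate returns the true rates $r$ when
$$f_t(z)\ge e^\Lambda\quad\text{or}\quad|V_t(z)-\log N|\le W+\Lambda.\tag{12}$$
Otherwise it returns the backward rates $r^0$ of $\mu^0_t$.

*Accuracy.* By (2), both families of upward rates lie in $[\tau,(M+1)/\tau]$. Since $\varrho^i(z)=z^i/\lambda^i(z-e_i)$, every nonzero rate satisfies
$$|\log(r/r^0)|\le\log(2M/\tau^2).$$
The loss integrand is at most this bound times $|r-r^0|$. Formula (2) also shows that $r$ and $r^0$ have $L^2$ norms $O(M/\sqrt\tau)$ under $\mu_t$, averaged over the code. There are two regions where (12) fails.

In the first, $V_t(z)>\log N+W+\Lambda$ and $f_t(z)<e^\Lambda$. The transmitted word then has $\iota_t<V_t-W$. By Lemma 5.5.1 and Cauchy–Schwarz, this region contributes $O(dM\tau^{-1/2}e^{-\Lambda/2})$ to $\mathbb E\sum_r|r-r^0|$.

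In the second, $V_t(z)<\log N-W-\Lambda$. For the rate from $z$ to a neighbour $y$,
$$\mu_t(z)|r-r^0|=\mu^0_t(z)\,r^0\,|f_t(y)-f_t(z)|.$$
For $u\in\{y,z\}$, discard the summands of $f_t(u)$ with $\iota_t>V_t(u)+W$. Bounding the variance of the remaining sum gives
$$\mathbb E_{\rm code}|f_t(u)-1|\le2e^{-\Lambda/2}+2\pi(u).$$
Here $\pi(u)$ is the conditional probability of $\iota_t>V_t+W$ given $X_t=u$, in the setting of Lemma 5.5.1. Thus $\sum_u\mu^0_t(u)\pi(u)^2\le3e^{-\Lambda}$.

The quantity $\mu^0_t(z)r^0$ equals $\mu^0_t(y)$ times the forward rate from $y$ to $z$. That forward rate has $L^2$ norm $O(M)$. Applying Cauchy–Schwarz at each endpoint gives the same bound as in the first region.

The function $\tau^{-1/2}\log(1/\tau)$ is integrable at $t=0$. Therefore
$$\mathbb E_{\rm code}\mathfrak L\lesssim dMT\log(2M)\,e^{-\Lambda/2}.$$
By the choice of $\Lambda$, N1 holds with probability at least $0.99$.

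*Indistinguishability.* Run the sampler on $r^0$ for at most $10Q$ evaluations. Its queries and output are independent of the code and of $N$. By Markov's inequality and the uniform choice of $\log_2N$, each query satisfies (12) with probability at most
$$e^{-\Lambda}+\frac{CW}{nI_\eta}.$$
If $Q\le c\,nI_\eta/W$, then with probability at least $0.9$ this run agrees with the run on the actual estimate, up to the evaluation limit.

Let $\mathcal E=\{z:f_\eta(z)\ge100\}$. An output independent of the code lies in $\mathcal E$ with probability at most $0.01$. On the other hand, $\log N\le nI_\eta/2$. The law of large numbers for $\iota_\eta$ therefore gives $\mathbb E\,\mu^\star(\mathcal E)\ge0.99$ for large $d$.

On an instance satisfying N1, the sampler exceeds $10Q$ evaluations with probability at most $0.1$. Hence
$$\mathbb E\Big[\mathbf 1_{\rm N1}\big(\mu^\star(\mathcal E)-\mathbb P(\text{output}\in\mathcal E)\big)\Big]\ge0.98-0.21>1/2,$$
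which contradicts the assumed accuracy. Thus $Q\ge c\,nI_\eta/W$. Since $n/W\ge c\min\{d,\sqrt{dM}\}/\Lambda^2$, both theorems follow. ∎

## Appendix A: DDM algorithm

**Input:** times $t_-<t_+$, a depth $L$, and a score estimate.

1. Draw $z\sim\gamma$ and set $t=t_+$.
2. Let $t$ decrease, with each coordinate jumping upward at rate $\chi(k)k$, until a clock of rate $R_0$ rings. If $t_-$ is reached first, output $z$.
3. Evaluate the score at $(t,z)$. With probability $\min\{1,\,s_{\rm in}(z)/(R_0\mu_t(z))\}$, computed from the estimate, draw anchor maps and move to the top vertex at $z$. Otherwise return to step 2.
4. Choose among the outgoing flows in proportion to their estimated values, and repeat:
   - on a direct edge, move $z$ across it;
   - in a mode, jump at rates $c_\pm$ and test for exit at the rings of a clock of rate $R$;
   - on choosing $s_{\rm out}$, return to step 2.

Halt with an arbitrary output if the evaluation limit is reached or if all estimated outgoing flows vanish.
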